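# Hybrid Transforms of Random Samples Are Consistent on Every Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler characteristic curve of a random sample of a surface does not converge in $L^1$ to the Euler curve of the surface. We prove that its hybrid transforms converge nonetheless. For every compact $C^2$ surface in $\mathbb R^3$, every continuous positive density and every continuous kernel in the squared radius, the transform of an i.i.d. sample tends almost surely to the transform of the surface. No genericity assumption is needed. We also show that, away from scale zero, the $L^1$ error of any Hausdorff approximation of a compact set is asymptotically bounded by the area of the critical set of its distance function. At these scales, a surface is a point of continuity of hybrid transforms exactly when this area vanishes. Independent samples are thus consistent even at points of discontinuity, because their topological noise cancels through an identity for the chords of an ellipse.

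## 1. Introduction

The Euler characteristic curve of a point cloud records the Euler characteristic of a growing union of balls. Integrating it against a rescaled kernel gives a *hybrid transform* (Lebovici, 2022). Hacquard and Lebovici (2024) show that these transforms are cheap and effective descriptors. In their Section 3.2, they sample a torus and a sphere with several densities and compute transforms with a cosine kernel. They observe that the oscillations seem to depend only on the surface, while the density shifts the graph vertically. This suggests a question: *is the hybrid transform of a sample a consistent estimator of the hybrid transform of the surface?*

The existing theory does not answer it. The stability bounds of Hacquard and Lebovici (2024, Section 5) pass through $L^1$ and $1$-Wasserstein distances, which do not tend to zero here. Limit theorems in the thermodynamic regime (Bobrowski and Mukherjee, 2015) describe only vanishing scales. Stability of curvature measures (Chazal et al., 2009) requires scales free of critical points, and the integrated Betti number bounds of Guillaume (2026) are planar.

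The closest work is that of Arnal et al. (2024). For a *generic* $m$-dimensional submanifold, they prove that persistence diagrams of samples converge in the $p$-Wasserstein distance exactly when $p>m$. Our question lies outside this result in two ways. First, a kernel that is non-zero at the origin weights a small feature by its squared radius, which corresponds to the excluded endpoint $p=m=2$. Second, genericity makes the critical set of the distance function finite. For a torus of revolution this set contains a circle, and for the boundary of a plate of constant thickness it has positive area. In the latter case, $n$ sample points can create about $n$ features of length about $1/n$ at a *macroscopic* scale.

**Contributions and outline.** Section 2 fixes the definitions, and Section 3 presents our tools. The main results are the following.

- We bound the asymptotic $L^1$ error of Euler curves at positive scales, for all compact sets in $\mathbb R^3$, by the area of the critical set (Theorem 6).
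- We characterise the surfaces at which hybrid transforms are Hausdorff continuous at positive scales: they are those for which this area is zero (Theorem 7).
- We prove that hybrid transforms of i.i.d. samples are strongly consistent on *every* surface, with all scales included (Theorem 8). On the sphere, we also compute the vertical shift caused by the density (Example 10).

All remaining proofs are collected in Section 6.

## 2. Topological descriptors

We use the following conventions.

(i) A *point cloud* is a non-empty finite subset of $\mathbb R^3$. The notation $X_n\to A$ means Hausdorff convergence to a non-empty compact set $A$.

(ii) A *surface* is a compact embedded $C^2$ surface in $\mathbb R^3$ without boundary, possibly disconnected.

(iii) We write $\mathcal H^k$ for Hausdorff measure, and $c,C$ for positive constants that may change from line to line.

### 2.1 Offsets, critical points

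Let $f_A(x)=\min_{p\in A}|x-p|^2$ and $A_t=\{f_A\le t\}$. Let $\sigma_A(x)$ be the convex hull of the nearest points of $x$ in $A$, and set
$$\Gamma_A=\{(x,y):y\in\sigma_A(x)\},\qquad Z_A=\{x\notin A:x\in\sigma_A(x)\}.$$
We call $Z_A$ the *critical set*. The set $f_A(Z_A)$ of *critical values* is bounded and closed in $(0,\infty)$. The other positive numbers are *regular values*. We need three facts.

- **(F1)** If $X_n\to A$, then $f_{X_n}\to f_A$ locally uniformly, and every limit of points of $\Gamma_{X_n}$ belongs to $\Gamma_A$. This follows from Carathéodory's theorem.
- **(F2)** For compact $A\subset\mathbb R^3$, the critical values form a Lebesgue-null set (Ferry, 1976; Fu, 1985).
- **(F3)** If $[s,t]$ consists of regular values, then $A_s\subset A_t$ is a homotopy equivalence (Grove, 1993).

### 2.2 Euler characteristic tools

Suppose that $X_n\to A$ and that $t$ is regular for $A$. By (F1), an interval around $t$ is regular for $X_n$ when $n$ is large. By (F3) and the interleaving of offsets, the offsets of $X_n$ and $A$ near level $t$ are then homotopy equivalent. Hence the *Euler curve* $\chi_A(t)=\chi(A_t)$ is defined almost everywhere, and
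$$\chi_{X_n}=\chi_A\ \text{ on any compact set of regular values, for } n\text{ large.}\tag{2.1}$$

For a point cloud, $\chi_X$ is the Euler curve of the Čech and alpha filtrations indexed by the *squared* radius. The hybrid transform with kernel $\kappa$ is
$$\psi_A^\kappa(\xi)=\xi\int_0^\infty\kappa(\xi t)\,\chi_A(t)\,dt,\qquad \xi>0.$$
Euler curves equal $1$ for large $t$, so the difference of two transforms makes sense even when $\kappa$ is not integrable at infinity. Smooth even functions of the radius, such as $\cos r$ and $e^{-r^4}$, are smooth functions of $r^2$, so they fit this convention too.

A non-empty subset $S$ of a point cloud $X$ is *critical* if its smallest enclosing ball, of radius $r(S)$, has no point of $X$ in its interior. The following formula is standard (see Bauer and Edelsbrunner, 2017).

**Lemma 1.** *For every point cloud $X$ and every $t\ge 0$,*
$$\chi_X(t)=\sum_{S\text{ critical},\ r(S)^2\le t}(-1)^{|S|-1}=1-\sum_{S\text{ critical},\ r(S)^2> t}(-1)^{|S|-1}.$$

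Indeed, group the Čech simplices by their smallest enclosing ball. If the ball has a point of $X$ in its interior, adding or removing that point cancels the group in pairs.

## 3. Method

### 3.1 An integral formula

Let $X$ be a point cloud. The relatively open faces $V$ of its Voronoi diagram partition $\mathbb R^3$. On each of them, $\sigma_X(x)$ is a fixed polytope $\sigma_V$, orthogonal to $V$, of dimension $k=3-\dim V$. Let $\rho(x)$ be the distance from $x$ to the affine hull of $\sigma_V$. We define a signed measure on $\Gamma_X$ by
$$\Lambda_X(dx,dy)=\frac1{2\pi}\sum_V(-1)^k\frac{\rho(x)^2}{|x-y|^3}\ \mathcal H^{3-k}|_V(dx)\ \mathcal H^k|_{\sigma_V}(dy).$$
Terms with $k=3$ vanish. We also write
$$\omega(x,\sigma)=\int_\sigma\frac{\rho^2}{|x-y|^3}\,d\mathcal H^k(y).$$
If the vertices of $\sigma$ are at distance $r$ from $x$, then $\omega$ equals $1/r$, $\mathcal H^1(\sigma)/r$ or $\rho\,\Omega$ for $k=0,1,2$ respectively. Here $\Omega$ is the solid angle of $\sigma$ seen from $x$.

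**Lemma 2.** *The image of $\Lambda_X$ under $(x,y)\mapsto f_X(x)$ is $\chi_X(t)\,dt$.*

This is an integrated form of the Gauss–Bonnet formula for unions of balls (see Akopyan and Edelsbrunner, 2019). It is useful because the following bounds do not involve the number of points.

**Lemma 3.** *There is an absolute constant $C$ such that, for every point cloud $X$:*

*(a) if $f_X\ge4s^2$ on $B(x_0,s)$, then $|\Lambda_X|\{x\in B(x_0,s),\ |x-y|\le s\}\le Cs^2$;*

*(b) if $X\subset B(0,R)$, $T\subset[0,R^2]$ is Borel and $\delta>0$, then $|\Lambda_X|\{f_X(x)\in T,\ |x-y|\ge\delta\}\le CR^3\delta^{-3}|T|$.*

### 3.2 Chords of an ellipse

Let $Q$ be a positive definite operator on a Euclidean plane. Let $\lambda_u$ be the measures on the ellipses $\{\langle Qw,w\rangle=u\}$ for which $\int_0^\infty\lambda_u\,du$ is Lebesgue measure. Each has mass $\gamma=\pi/\sqrt{\det Q}$. The cancellation behind our main theorem is a matrix form of Crofton's formula.

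**Lemma 4.** *For every bounded Borel function $F$,*
$$\iint\!\!\int_0^1F\big(w+s(w'-w)\big)\,(w'-w)^{\otimes2}\,ds\,\lambda_u(dw)\,\lambda_u(dw')=\gamma\,Q^{-1}\int_{\langle Qy,y\rangle\le u}F(y)\,dy.$$

### 3.3 A regular grid is inconsistent

**Example 5.** Let $\Delta$ be a solid equilateral triangle of side $1$, and let $L_N$ be the vertex set of its subdivision into $N^2$ triangles. Lemma 1 gives
$$\int_0^\infty(\chi_{L_N}-1)\,dt=\frac{3N(N+1)}{2}\cdot\frac1{4N^2}-N^2\cdot\frac1{3N^2}\longrightarrow\frac1{24}.$$
Take $A=\Delta\times\{\pm1\}$ and $X_N=L_N\times\{\pm1\}$. Inclusion–exclusion gives $\chi_{X_N}(t)=2\chi_{L_N}(t)-\chi_{L_N}(t-1)$. Hence $(\chi_{X_N}-\chi_A)\,dt$ converges weakly to $\frac1{12}\delta_0-\frac1{24}\delta_1$. The grid leaves a bias both at scale zero and at the scale where the two sheets meet.

## 4. Stability properties

Our first result shows that a bias at positive scales requires a critical set of positive area.

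**Theorem 6.** *There is an absolute constant $C$ with the following property. For every non-empty compact $A\subset\mathbb R^3$, the curve $\chi_A$ is locally integrable on $(0,\infty)$. For all point clouds $X_n\to A$ and all $a>0$,*
$$\limsup_{n\to\infty}\int_a^\infty|\chi_{X_n}-\chi_A|\,dt\le C\,\mathcal H^2\big(Z_A\cap\{f_A\ge a\}\big).$$

Example 5 shows that the right-hand side cannot be replaced by zero. For surfaces, the area criterion is exact.

**Theorem 7.** *For a surface $M$, the following are equivalent.*

*(i) $\mathcal H^2(Z_M)=0$.*

*(ii) For all point clouds $X_n\to M$ and all $a>0$, we have $\|\chi_{X_n}-\chi_M\|_{L^1([a,\infty))}\to0$.*

*(iii) For all point clouds $X_n\to M$ and every continuous kernel $\kappa$ vanishing near $0$, we have $\psi^\kappa_{X_n}-\psi^\kappa_M\to0$ pointwise.*

Round spheres and tori of revolution satisfy these conditions. A pair of concentric spheres does not, nor does the boundary of a rounded plate with parallel flat faces.

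## 5. Statistical properties

Let $M$ be a surface, and let $\mu=g\,\mathcal H^2|_M$ be a probability measure with $g$ continuous and positive. In this section, $X_n$ consists of the first $n$ points of an i.i.d. sequence with law $\mu$.

### 5.1 Consistency of hybrid transforms

**Theorem 8.** *Almost surely, for every continuous kernel $\kappa$ on $[0,\infty)$,*
$$\psi^\kappa_{X_n}-\psi^\kappa_M\longrightarrow0$$
*uniformly on compact subsets of $(0,\infty)$. On the other hand, $\liminf_n\|\chi_{X_n}-\chi_M\|_1>0$ almost surely.*

The theorem applies to the surfaces that fail the criterion of Theorem 7. It therefore does not follow from any continuity statement in the Hausdorff distance, even for kernels that vanish near zero.

### 5.2 The contribution of the density

The next proposition is an integrated version of the thermodynamic law of large numbers of Bobrowski and Mukherjee (2015), and its proof follows their method. It handles scale zero in Theorem 8. The main work lies at positive scales.

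**Proposition 9.** *Let $a>0$ be small enough, depending on $M$, and let $j>-1$. Almost surely, $n^j\int_0^at^j|\chi_{X_n}-\chi_M|\,dt$ is bounded and*
$$n^j\int_0^at^j(\chi_{X_n}-\chi_M)\,dt\longrightarrow-\frac{j\,\Gamma(j+1)}{\pi^{j+1}}\int_Mg^{-j}\,d\mathcal H^2.$$

The case $j=-1/2$ shows that the parametrisation matters: the integral of $\chi_{X_n}-\chi_M$ against the radius diverges like $\sqrt n$.

**Example 10.** Take the cosine transform $\psi_A(\xi)=-\int\cos(\xi t)\,d\chi_A(t)$, which corresponds to $\kappa=-\sin$. For the torus with radii $2$ and $1$, Theorem 8 gives the limit $-\cos\xi$. For the unit sphere it gives $\cos\xi-2$. Neither limit depends on $g$.

On the sphere, a critical point of $f_{X_n}$ other than the origin is the centre of a circle bounding an empty cap, so its value is small. Thus $\chi_{X_n}=\chi_M$ on $[a,\infty)$ for large $n$. Proposition 9 with $j=1,3$ then gives, almost surely,
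$$\psi_{X_n}(\xi)=\cos\xi-2+\frac{\xi^2}{\pi^2n}\int_M\frac{d\mathcal H^2}{g}+o(1/n).$$
The surface produces the oscillation and the density produces a shift, as the experiment of Hacquard and Lebovici suggests. The shift is smallest for the uniform density.

**Remark 11.** The cancellation depends on the dimension. For a unit Poisson process in $\mathbb R^3$, the mean Euler characteristic per unit volume is $(1-3v+\frac{3\pi^2}{32}v^2)e^{-v}$, where $v=\frac43\pi r^3$ (Mecke and Wagner, 1991). Its integral against $d(r^2)$ is a positive multiple of $5\pi^2/48-1\neq0$. We make no claim about surfaces of higher codimension.

## 6. Proofs

### 6.1 Proofs of the results of Section 3

#### 6.1.1 Proof of Lemma 2

For all but finitely many $t=r^2$, we have $\rho>0$ everywhere on $\{f_X=t\}$. This set is then a closed piecewise spherical surface bounding $X_t$, so its total curvature is $4\pi\chi_X(t)$. The curvature has three parts.

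- A spherical patch contributes $1/r^2$ per unit area.
- An arc dual to a segment $\sigma$ contributes the sum of its two geodesic curvatures, which is $-\mathcal H^1(\sigma)/(r\rho)$ per unit length.
- A corner dual to a polygon $\sigma$ contributes its angle defect. This equals $\Omega$, since the tangent cone of the complement is polar to the cone over $\sigma$.

In each case the density is $(-1)^k\omega/\rho$. The gradient of $f_X$ along $V$ has norm $2\rho$, so the coarea formula on each $V$ gives the result. ∎

#### 6.1.2 Proof of Lemma 3

We use the parametrisation of Minty (1962), which underlies the mixed complex of Edelsbrunner (1999). The set $\Gamma_X$ is the graph of the subdifferential of the convex function $(|x|^2-f_X(x))/2$. Therefore $(x,y)\mapsto z=x+y$ is a bijection from $\Gamma_X$ onto $\mathbb R^3$ with Lipschitz inverse. It is an isometry on each $V\times\sigma_V$, so in the coordinate $z$,
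$$|\Lambda_X|=\frac{\rho^2}{2\pi|x-y|^3}\,dz.$$
We also note that along any line in the affine hull of $\sigma$,
$$\int\frac{\rho^2}{|x-y|^3}\,d\mathcal H^1(y)\le\int_{\mathbb R}\frac{\rho^2\,d\ell}{(\rho^2+\ell^2)^{3/2}}=2.\tag{6.1}$$

*(a)* Fix $x\in B(x_0,s)$ such that $\sigma=\sigma_X(x)$ meets $\overline B(x,s)$. The vertices of $\sigma$ are at distance at least $2s$ from $x$. Hence the convex set $K=\sigma\cap\overline B(x,2s)$ has diameter at least $s$, and in particular $k\ge1$.

If $k=2$, let $b$ be the width of $K$ orthogonally to a diameter, so that $\mathcal H^2(K)\ge sb/2$. Applying (6.1) to lines parallel to that diameter bounds the integral of $\rho^2/|x-y|^3$ over $K$ by $2b$. For both $k=1$ and $k=2$, we obtain
$$\int_{\sigma\cap\overline B(x,s)}\frac{\rho^2}{|x-y|^3}\,d\mathcal H^k\le\frac4s\,\mathcal H^k(K).$$
Now integrate in $x$. The points $x+y$ with $y\in K$ lie in $\overline B(2x_0,4s)$, whose volume is $Cs^3$. This proves (a).

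*(b)* Regard $v=x-y$ and $D=f_X(x)$ as functions of $z$. On $V+\sigma_V$, the gradient $\nabla D$ is twice the projection of $v$ on the direction of $V$. Thus $v\cdot\nabla D=2\rho^2$, and moreover $|\operatorname{div}v|\le3$.

Put $\Theta(t)=-|T\cap[t,\infty)|$. The Lipschitz function $\Theta\circ D$ is supported in $\overline B(0,3R)$ and bounded by $|T|$. The mass to be estimated is at most
$$\frac1{4\pi\delta^3}\int v\cdot\nabla(\Theta\circ D)\,dz=-\frac1{4\pi\delta^3}\int(\Theta\circ D)\operatorname{div}v\,dz\le \frac{CR^3|T|}{\delta^3}.\qquad∎$$

#### 6.1.3 Proof of Lemma 4

The substitution $w=Q^{-1/2}\tilde w$ reduces the claim to $Q=I$, for which $\lambda_u=d\theta/2$. Give a chord the endpoint angles $\varphi\pm\alpha$, with $\varphi,\alpha\in(0,\pi)$. Let $e_\varphi$ be its direction and $h=\sqrt u\cos\alpha$ its signed distance from the origin.

Counting both orders of the endpoints, $\lambda_u\otimes\lambda_u$ becomes $d\varphi\,d\alpha$. Moreover, $|w-w'|\,d\alpha=2\,|dh|$, and $(w'-w)^{\otimes2}ds=|w-w'|\,e_\varphi^{\otimes2}\,d\mathcal H^1$ on the chord. For fixed $\varphi$ the chords fill the disc. The left-hand side is therefore $2\int_0^\pi e_\varphi^{\otimes2}d\varphi\int F=\pi I\int F$. ∎

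### 6.2 Proofs of stability results

#### 6.2.1 Proof of Theorem 6

Let $X_n\to A$ and write $\Lambda_n=\Lambda_{X_n}$. By Lemma 3, these measures are uniformly bounded on compact subsets of $(\mathbb R^3\setminus A)\times\mathbb R^3$. Every subsequence thus has a further subsequence along which $\Lambda_n\to\Lambda$ and $|\Lambda_n|\to\overline\Lambda$ vaguely on this set, with $|\Lambda|\le\overline\Lambda$. Let $\nu$ and $\overline\nu$ be the restrictions of these limits to the diagonal $\{x=y\}$, viewed as measures on $\mathbb R^3\setminus A$. Theorem 6 is a consequence of the following lemma.

**Lemma 12.** *Along such a subsequence:*

*(i) $\overline\nu\le C\mathcal H^2|_{Z_A}$, with $C$ absolute;*

*(ii) $\overline\Lambda\{x\ne y,\ f_A(x)\in f_A(Z_A)\}=0$;*

*(iii) $\chi_A$ is locally integrable, and $\chi_{X_n}dt\to\chi_A\,dt+(f_A)_*\nu$ vaguely on $(0,\infty)$;*

*(iv) $\limsup_n\int_a^\infty|\chi_{X_n}-\chi_A|\,dt\le\overline\nu\{f_A\ge a\}$ for every $a>0$.*

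*Proof.* By (F1), $\overline\Lambda$ is carried by $\Gamma_A$, so $\overline\nu$ is carried by $Z_A$. Apply Lemma 3(a) to the open set $\{x\in B(x_0,s),\ |x-y|<s\}$. This gives $\overline\nu(B(x_0,s))\le Cs^2$ whenever $4s<\operatorname{dist}(x_0,A)$. The definition of Hausdorff measure yields (i).

Let $\phi$ be continuous, with $0\le\phi\le1$ and $\phi=0$ on $\{|x-y|\le\delta\}$. By Lemma 3(b), the image of $\phi|\Lambda_n|$ under $f_{X_n}$ has a density that is bounded on bounded intervals, uniformly in $n$. The same then holds for the image of $\phi\overline\Lambda$ under $f_A$. Now (ii) follows from (F2).

By Lemma 2 and (F1), $\chi_{X_n}dt$ converges vaguely to the Radon measure $(f_A)_*\Lambda$. On the regular values, this measure is $\chi_A\,dt$ by (2.1). On the critical values, it is $(f_A)_*\nu$ by (i) and (ii). This proves (iii).

Finally, let $T$ be a compact neighbourhood, in $[a,\infty)$, of the critical values that are at least $a$. By (2.1), the upper limit in (iv) is at most $\int_T|\chi_A|\,dt+\overline\Lambda\{f_A\in T\}$. Let $T$ decrease to that set of critical values, and use (ii) and (F2). ∎

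#### 6.2.2 Critical points of a surface

Let $M$ be a surface and $Z=Z_M$. Since $M$ has positive reach, $Z$ is compact. Call $x\in Z$ *simple* if it has exactly two nearest points, and both are non-degenerate minima of $|x-\cdot|^2$ on $M$.

**Lemma 13.** *$\mathcal H^2$-almost every point of $Z$ is simple.*

*Proof.* The set where the subdifferential of a convex function on $\mathbb R^3$ has dimension at least $2$ is countably $1$-rectifiable (Alberti et al., 1992). So almost every $x\in Z$ has exactly two nearest points.

For $x\in Z$, write $x$ as a convex combination of its nearest points and average their squared distances to $x'$. This gives $f_M(x')\le f_M(x)+|x'-x|^2$. Hence
$$|f_M(x)-f_M(x')|\le|x-x'|^2\quad\text{on }Z.$$

Let $N$ be a local unit normal field, of either sign. Consider the pairs $(p,r)$ such that $x=p+rN(p)$ lies in $Z$ and has $p$ as a degenerate nearest point. Degeneracy means that $I+r\,dN_p$ is singular. Two such pairs satisfy
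$$|r-r'|\le C|x-x'|^2\le C(|p-p'|+|r-r'|)^2,$$
so $|r-r'|\le C|p-p'|^2$ when they are close. These pairs therefore form countably many graphs $r=r(p)$. On each graph, $p\mapsto x$ is Lipschitz and has the singular relative differential $I+r\,dN_p$. By the area formula, its image is $\mathcal H^2$-null. ∎

Let $x_*$ be simple, and take the segment joining its nearest points as the vertical axis. By the implicit function theorem, there are a small open cylinder $U\ni x_*$ and disjoint patches $M_1,M_2\subset M$, graphs over horizontal discs, with the following properties. We call $U$ a *chart*.

- **(C1)** For $x\in U$, the function $|x-\cdot|^2$ is uniformly strictly convex on $M_i$ in graph coordinates. It has minimum $a_i(x)$ at a point $\pi_i(x)$ that stays away from $\partial M_i$. On the rest of $M$, it exceeds $f_M(x)+c$. The convex hull of $M_i$ is at distance at least $2\operatorname{diam}U$ from $U$.
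- **(C2)** The maps $\pi_i$ are $C^1$, $\nabla a_i=2(x-\pi_i)$, and $|\partial_3(a_1-a_2)|\ge c$. The set $\Sigma=\{a_1=a_2\}$ is a graph over the base of $U$ and contains $Z\cap U$.
- **(C3)** The maps $x\mapsto(\pi_i(x),a_1(x)-a_2(x))$ are bi-Lipschitz on $U$.

For $x\in Z\cap U$, we have $\pi_1(x)+\pi_2(x)=2x$. The tangent planes of $\Sigma$ at $x$ and of $M_i$ at $\pi_i(x)$ are then parallel to one plane $P_x$. Let $Q_i$ be half the Hessian of $|x-\cdot|^2$ at $\pi_i(x)$, viewed as an operator on $P_x$. Then $d\pi_i|_{P_x}=Q_i^{-1}$, which at $x_*$ justifies (C3). Differentiating $\pi_1+\pi_2=2x$ at density points of $Z$ in $\Sigma$ gives
$$Q_1^{-1}+Q_2^{-1}=2I\quad\text{for }\mathcal H^2\text{-almost every }x\in Z\cap U.\tag{6.2}$$

#### 6.2.3 Proof of Theorem 7

Theorem 6 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that $\mathcal H^2(Z)>0$. We construct two approximations of $M$ whose transforms stay apart.

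*Construction.* By Lemma 13, some chart $U$ contains a compact set $Z'\subset Z$ of positive area. Fix $0<a<\frac12\min_Zf_M$. We will choose a large constant $D$, then a large constant $L$, and then let $s\to0$. Take a maximal $Ls$-separated set $x_1,\dots,x_J$ in $Z'$. Then $Js^2\ge c>0$, with $c$ independent of $s$.

Use coordinates $(w,z)\in P_{x_j}\times\mathbb R$ centred at $x_j$, in which the nearest points of $x_j$ are $(0,\pm R_j)$. Put $h_j=R_j-Ds^2$. Let $\Delta_s$ be the vertex set of an equilateral triangle with centre $0$ and circumradius $s$, and set
$$Y_j=(\Delta_s\times\{\pm h_j\})\cup\{(0,\pm(h_j+s))\},\qquad Y_j'=Y_j\cup\{(0,\pm h_j)\}.$$
Let $W\subset M$ be finite and $s$-dense. The clouds $X=W\cup\bigcup_jY_j$ and $X'=W\cup\bigcup_jY_j'$ both tend to $M$.

*Localisation.* Consider a critical subset $S$ of $X$, $X'$, $Y_j$ or $Y_j'$ with $r(S)^2>a$. Say that $S$ has *type $j$* if its closed enclosing ball contains $(0,h_j)$ or $(0,-h_j)$. We claim that this ball then contains no point of $X'\setminus Y_j'$.

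Its centre $x=(w,z)$ is at least as close to one of these two points as it is to $Y_j$. This forces $|w|\le s$ and $|z|\le h_j+s/2$. The centre is also a critical point of the cloud considered. The only critical point of $M$, or of $\{(0,\pm R_j)\}$, on the segment joining $(0,\pm R_j)$ is $x_j$. By (F1) and compactness of $Z'$, it follows that $|x-x_j|\to0$ uniformly. For small $s$ we then have
$$f_{Y_j}(x)\le(R_j-|z|)^2-(DR_j/2-4)s^2,\qquad f_M(x)\ge(R_j-|z|)^2-Cs^2.$$
The second inequality is Taylor's formula for $a_i$ at $(0,z)$, where its gradient is parallel to the axis. So $f_{Y_j}(x)<f_M(x)$ if $D$ is large.

Now let $l\ne j$. Each point of $Y_l'$ other than the two outermost ones lies within $CDs^2$ of a point $p\in M_i$ with $|p-\pi_i(x_l)|\le Cs$. By (C3), $|p-\pi_i(x)|\ge(cL-C)s$. By (C1), its squared distance to $x$ is at least $f_M(x)$ once $L$ is large. The two outermost points are farther from $x$ than the two added points of $Y_l'$. The claim follows, since $r(S)^2\le f_{Y_j}(x)$.

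By the claim, $X$ and $Y_j$ have the same critical sets of type $j$, and so do $X'$ and $Y_j'$. No set has two types. The remaining critical sets with $r(S)^2>a$ are unaffected by the added points. Lemma 1 gives
$$\chi_{X'}-\chi_X=\sum_j(\chi_{Y_j'}-\chi_{Y_j})\quad\text{on }[a,\infty).$$

*Computation.* For $t\ge a$, the offset of $Y_j$ or $Y_j'$ is the union of two contractible mirror images. Their intersection retracts onto its slice by $\{z=0\}$. The Euler characteristic of the offset is therefore $2$ minus that of the slice.

The slices are empty for $t<h_j^2$. For $u=t-h_j^2\ge0$, the slice for $Y_j$ has Euler characteristic $3$, $0$, $1$ on $[0,\frac34s^2)$, $[\frac34s^2,s^2)$, $[s^2,\infty)$. The slice for $Y_j'$ has Euler characteristic $4$, $1$ on $[0,\frac14s^2)$, $[\frac14s^2,\infty)$. Hence $\int_a^\infty(\chi_{Y_j'}-\chi_{Y_j})\,dt=s^2/2$.

Take a continuous kernel $\kappa$ equal to $0$ on $[0,a]$ and to $1$ on $[3a/2,\infty)$. Then $\psi^\kappa_{X'}(1)-\psi^\kappa_X(1)=Js^2/2\ge c/2$, so (iii) fails. ∎

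### 6.3 Proofs of statistical results

Put $\varepsilon_n=n^{-1/2}\log n$. Call a sample of size $n$ *good* if every closed ball of radius $\varepsilon_n$ centred on $M$ contains between $1$ and $\log^3n$ of its points. Chernoff's bound on a net shows that $X_n$ is good outside an event of probability $O(n^{-m})$, for every $m$. In particular, almost surely $X_n$ is good for all large $n$, and $X_n\to M$.

**Lemma 14.** *Let $G_n$ be a function of the sample with $|G_n|\le n^C$. Suppose that it changes by at most $n^{-1}\log^Cn$ between good samples that differ in one point. Then $G_n-\mathbb EG_n\to0$ almost surely.*

*Proof.* Resampling one point shows that the Doob martingale differences of $G_n$ have $L^4$ norm $O(n^{-1}\log^Cn)$. Burkholder's and Minkowski's inequalities give $\mathbb E|G_n-\mathbb EG_n|^4=O(n^{-2}\log^{4C}n)$, which is summable. ∎

#### 6.3.1 Proof of Proposition 9

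Take $\sqrt a$ smaller than the reach of $M$, so that $\chi_M=\chi(M)$ on $(0,a]$. Let $S\subset M$ have smallest enclosing ball $B$ of radius $0<r\le\sqrt a$. The centre of $B$ lies in the convex hull of $S$, hence within $Cr^2\le r/2$ of $M$ if $a$ is small. This has three consequences.

- We have $\mu(B)\ge cr^2$.
- If $S$ is critical in a good sample, then $r\le2\varepsilon_n$.
- The sphere $\partial B$ is transverse to $M$, so $\mu(\partial B)=0$. As $B$ is determined by at most four points, such critical sets almost surely have at most four elements.

For $k=1,2,3$, set
$$T_k=\frac{n^j}{j+1}\sum_{S\text{ critical},\ |S|=k+1,\ r(S)\le2\varepsilon_n}r(S)^{2j+2}.$$
By Lemma 1 and (2.1) at $t=a$, for large $n$ the signed integral in the proposition equals $T_1-T_2+T_3$. The absolute integral is at most $T_1+T_2+T_3$. Moving one point of a good sample affects $O(\log^{12}n)$ terms, each of size $O(n^{-1}\log^{2j+2}n)$. By Lemma 14, it suffices to compute the limits of the expectations.

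Fix one vertex $p$, and write the other vertices as $w_l/\sqrt n$ in graph coordinates over $T_pM$. The probability that $B$ has no sample point in its interior is at most $C\exp(-c\max_l|w_l|^2)$. It tends to $\exp(-\pi g(p)r(w)^2)$, where $r(w)$ is the enclosing radius of the planar configuration $\{0,w_1,\dots,w_k\}$.

The condition $S\subset\partial B$ always holds for $k=1$. For $k=2$, it becomes acuteness in the limit. For $k=3$, it fails in the limit for almost every $w$. In the plane,
$$\frac12\int F(r(w))\,dw=4\pi\int_0^\infty F(r)\,r\,dr,\qquad\frac16\int_{\rm acute}F(r(w))\,dw_1dw_2=2\pi^2\int_0^\infty F(r)\,r^3dr.$$
The second identity is the classical change of variables to circumcentre, circumradius and three angles (Miles, 1970). Its Jacobian is $2r^3$ times the area of the triangle inscribed in the unit circle, and that area integrates to $6\pi^2$ over acute triples.

Write $I_j=\Gamma(j+1)\pi^{-j-1}\int_Mg^{-j}\,d\mathcal H^2$. Dominated convergence gives $\mathbb ET_1\to2I_j$, $\mathbb ET_2\to(j+2)I_j$ and $\mathbb ET_3\to0$. ∎

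#### 6.3.2 Cancellation between two sheets

Fix a chart $U$. For a good sample and large $n$, every $x\in U$ has its nearest sample points in $M_1\cup M_2$, and $f_{X_n}(x)\le f_M(x)+C_0\varepsilon_n^2$. Let $\Lambda_n^{\rm mix}$ be the part of $\Lambda_n$ over $U$ that comes from polytopes with vertices in both patches.

**Lemma 15.** *There is $C$ such that, for each $\eta\in C_c(U)$, almost surely*
$$\limsup_{n\to\infty}\Big|\int\eta(x)\,d\Lambda_n^{\rm mix}\Big|\le C\int_{\Sigma\setminus Z}|\eta|\,d\mathcal H^2.$$

*Proof.* Almost surely no four sample points are cocircular, so the polygons involved are triangles. For a pair or triple $S$, put $k=|S|-1$. Let $E_S$ be the plane or line of points equidistant from $S$. For $x\in E_S$, let $t$ be the common squared distance. Define
$$G_n=\sum_S(-1)^k\int_{E_S}\eta(x)\,\omega(x,\operatorname{conv}S)\,\mathbf 1\{B(x,\sqrt t)\cap X_n=\emptyset\}\,\mathbf 1\{t\le f_M(x)+C_0\varepsilon_n^2\}\,d\mathcal H^{3-k}(x).$$
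Here the ball is open, and $S$ ranges over the pairs and triples in $X_n\cap(M_1\cup M_2)$ that meet both patches. Almost surely, $G_n=2\pi\int\eta\,d\Lambda_n^{\rm mix}$ for large $n$. By (6.1),
$$\omega\le2\ \text{ for a pair},\qquad\omega\le2|p-p'|\ \text{ for a triple with }p,p'\text{ in the same patch}.\tag{6.3}$$

*Step 1: concentration.* Wherever an integrand is non-zero, $|a_1(x)-a_2(x)|\le C\varepsilon_n^2$. By (C1), every point of $M_i\cap\overline B(x,\sqrt t)$ is then within $C\varepsilon_n$ of $\pi_i(x)$. By (C3), adding or removing one sample point changes the integrands only for $x$ in a set of diameter $O(\varepsilon_n)$. In a good sample this involves $O(\log^9n)$ sets $S$, and by (6.3) each contributes $O(\varepsilon_n^2)$. Lemma 14 applies, so it remains to estimate $\mathbb EG_n$.

*Step 2: change of variables.* On the curve $\{p\in M_i:|x-p|^2=t\}$, define
$$\mu^i_{x,t}=\frac{g\,d\mathcal H^1}{\big|\nabla_M|x-\cdot|^2\big|}.$$
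Apply the coarea formula to $(x,t,S)\mapsto(|x-p|^2-t)_{p\in S}$ in the two possible orders. For ordered $S=(p_0,\dots,p_k)$ with $p_l\in M_{i_l}$, this gives the identity of measures
$$\prod_l\mu(dp_l)\ \mathcal H^{3-k}|_{E_S}(dx)=\mathcal J(S)\prod_l\mu^{i_l}_{x,t}(dp_l)\ dx\,dt.\tag{6.4}$$
Here $\mathcal J=2|p-q|$ for a pair and $\mathcal J=4|(p-p')\times(p-q)|$ for a triple. The configurations with some $p_l=\pi_{i_l}(x)$ are negligible, since the normal line at $p_l$ meets $E_S$ in at most one point.

In $\mathbb EG_n$, pairs carry the factor $n(n-1)$, and each of the two kinds of triples carries $n(n-1)(n-2)/2$. The emptiness condition has probability $(1-\mu(B(x,\sqrt t)))^{n-k-1}$.

Let $\bar x$ be the point of $\Sigma$ on the vertical line through $x$, and put $u_i=n(t-a_i(x))>0$. By (C2), $(\bar x,u_1,u_2)$ are coordinates for $(x,t)$, and $|x-\bar x|\le C|u_1-u_2|/n$. For fixed $(\bar x,u_1,u_2)$,
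$$n^2\,dx\,dt=(1+o(1))\,\frac{d\mathcal H^2(\bar x)\,du_1\,du_2}{2|\pi_1(\bar x)-\pi_2(\bar x)|},\tag{6.5}$$
and the factor $1+o(1)$ is uniformly bounded. The truncation in $G_n$ reads $\max(u_1,u_2)\le C_0\log^2n$, so it disappears in the limit.

Parametrise each curve by the polar angle about $\pi_i(x)$ in graph coordinates. By (C1), $\mu^i_{x,t}$ has bounded density in this angle, and its points satisfy $|p-\pi_i(x)|^2\le Cu_i/n$. Also $\mu(B(x,\sqrt t))\ge c(u_1+u_2)/n$. For a triple, (6.3) gives $n\mathcal J\omega\le Cn|p-p'|^2\le C(u_1+u_2)$. Every integrand is therefore bounded by
$$C|\eta(x)|\,(1+u_1+u_2)\,e^{-c(u_1+u_2)}.$$

We conclude that $\mathbb EG_n=\int_\Sigma H_n\,d\mathcal H^2$, where the functions $H_n$ are uniformly bounded and $\limsup_n|H_n|\le C|\eta|$. By Fatou's lemma, it suffices to prove that $H_n\to0$ almost everywhere on $Z\cap U$.

*Step 3: the limit on the critical set.* Fix $\bar x\in Z\cap U$, at distance $R$ from $M$, and put $g_i=g(\pi_i(\bar x))$. Let $\lambda^i_u$ and $\gamma_i$ be associated with $Q_i$ as in Section 3.2. Fix $u_1,u_2$ and the polar angles, and let $n\to\infty$. By Taylor's formula:

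- for $p\in M_i$, the vector $\sqrt n\,(p-\pi_i(\bar x))$ tends to a point of the ellipse $\{\langle Q_iw,w\rangle=u_i\}\subset P_{\bar x}$;
- the angular density of $\mu^i_{x,t}$ tends to that of $g_i\lambda^i_{u_i}$;
- the emptiness probability tends to $e(u)=\exp(-g_1\gamma_1u_1-g_2\gamma_2u_2)$.

The denominator in (6.5) equals $4R$. For a pair, $\mathcal J\to4R$ and $\omega\to2$. By dominated convergence, the contribution of pairs to $H_n(\bar x)$ tends to
$$-2\eta(\bar x)\int e(u)\,g_1\gamma_1g_2\gamma_2\,du=-2\eta(\bar x).\tag{6.6}$$

Now take $p,p'\in M_1$ and $q\in M_2$, with limit points $w,w',w_2$. Then $\sqrt n\,\mathcal J\to8R|w-w'|$. Put $v_s=w+s(w'-w)+w_2$. For almost all angles, $w\ne w'$ and the line through $v_0,v_1$ avoids $0$. The rescaled triangle $\sqrt n(\operatorname{conv}S-x)$ then converges to the infinite strip orthogonal to $P_{\bar x}$ over the segment $\{v_s/2:0\le s\le1\}$.

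The weight $\omega$ is homogeneous of degree one. Along the line of the strip through $y\in P_{\bar x}$, its integrand has integral $2\rho^2/|y|^2$. Moreover, $\rho/|y|$ is the sine of the angle between $y$ and $w'-w$. Writing $\tau(v)$ for a unit vector of $P_{\bar x}$ orthogonal to $v$, we obtain
$$\sqrt n\,\omega\longrightarrow\frac1{|w-w'|}\int_0^1\langle w'-w,\tau(v_s)\rangle^2\,ds.$$
The numerical factors multiply to $\frac12\cdot\frac1{4R}\cdot8R=1$. The contribution of these triples thus tends to $\eta(\bar x)$ times
$$\int e(u)\,g_1^2g_2\iiint\!\!\int_0^1\langle w'-w,\tau(v_s)\rangle^2\,ds\,\lambda^1_{u_1}(dw)\,\lambda^1_{u_1}(dw')\,\lambda^2_{u_2}(dw_2)\,du.$$
By Lemma 4, this equals
$$\int e(u)\,g_1^2\gamma_1g_2\int\!\!\int_{\langle Q_1w_1,w_1\rangle\le u_1}\big\langle Q_1^{-1}\tau(w_1+w_2),\tau(w_1+w_2)\big\rangle\,dw_1\,\lambda^2_{u_2}(dw_2)\,du.$$

Integrating in $u$ gives $\mathbb E\langle Q_1^{-1}\tau(W),\tau(W)\rangle$. Here $W=W_1+W_2$, and the $W_i$ are independent with Gaussian densities $g_i\exp(-g_i\gamma_i\langle Q_iw,w\rangle)$. The law of $W$ is symmetric in the two sheets. The other kind of triple therefore gives the same expression with $Q_2^{-1}$ in place of $Q_1^{-1}$. Adding (6.6), we find
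$$H_n(\bar x)\longrightarrow\eta(\bar x)\ \mathbb E\big\langle(Q_1^{-1}+Q_2^{-1}-2I)\,\tau(W),\tau(W)\big\rangle.$$
This vanishes almost everywhere on $Z\cap U$ by (6.2). ∎

#### 6.3.3 Proof of Theorem 8

Cover the simple critical points by countably many charts. In each chart, choose a countable family that is dense in $C_c(U)$ with control of supports. We work on the almost sure event where $X_n$ is eventually good, Lemma 15 holds for all these test functions, and Proposition 9 holds for $j=0,1,2$.

*Positive scales.* Take a subsequence as in Lemma 12. Fix a chart, and extract further so that $\Lambda_n^{\rm mix}\to\Lambda^{\rm mix}$ vaguely over $U$. By Lemma 15, the $x$-marginal of $\Lambda^{\rm mix}$ has total variation measure at most $C\mathcal H^2|_{\Sigma\setminus Z}$. Thus $\Lambda^{\rm mix}(E\times\mathbb R^3)=0$ for every Borel set $E\subset Z\cap U$.

By Lemma 12(ii), only the diagonal contributes to this mass. By (C1), the difference $\Lambda_n-\Lambda_n^{\rm mix}$ is carried at a fixed positive distance from the diagonal. Hence $\nu(E)=0$. The non-simple critical points are $\overline\nu$-null by Lemmas 13 and 12(i). So $\nu=0$.

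This holds for every such subsequence. Let $a$ be as in Proposition 9. The curves $\chi_{X_n}$ and $\chi_M$ eventually agree near $a$ and for all large $t$. Lemma 12(iii) therefore gives $\int_a^\infty\kappa\,(\chi_{X_n}-\chi_M)\,dt\to0$ for every continuous $\kappa$. Lemmas 2 and 3 show that the $L^1$ norms of these differences on $[a,\infty)$ are bounded.

*Small scales.* On $(0,a]$, the difference $\chi_{X_n}-\chi_M$ is eventually supported in $(0,4\varepsilon_n^2]$. By Proposition 9 with $j=0$, its $L^1$ norm is bounded and its integral tends to $0$. Its integral against any continuous $\kappa$ therefore tends to $0$.

The functions $t\mapsto\xi\kappa(\xi t)$, with $\xi$ in a compact set, form a compact family for the uniform norm on bounded intervals. The $L^1$ bound then makes the convergence uniform in $\xi$.

*Failure of strong convergence.* The Cauchy–Schwarz inequality gives
$$\Big(n\int_0^at\,(\chi_{X_n}-\chi_M)\,dt\Big)^2\le\|\chi_{X_n}-\chi_M\|_1\cdot n^2\int_0^at^2\,|\chi_{X_n}-\chi_M|\,dt.$$
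By Proposition 9, the left-hand side has a positive limit and the last factor is bounded. Hence $\liminf_n\|\chi_{X_n}-\chi_M\|_1>0$. ∎
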